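# WHEN COMPETITION IS STATISTICALLY FREE: SIMULATOR-FREE EQUILIBRIUM CERTIFICATES FOR DECISION-FOCUSED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a predictor feeds a constrained optimizer, the people being scored compete, and decision quality is determined at a Nash equilibrium of the whole cohort. Existing guarantees rely on a known simulator or a mean-field limit. We show that neither is needed. Agents may have arbitrary unknown strongly convex effort costs over $d$ features, and their effort may have arbitrary unknown Lipschitz effects on true costs. We prove that $\widetilde O(\varepsilon^{-(2d+2)})$ one-shot, one-person trials determine the per-person equilibrium decision cost to within $\varepsilon$. The guarantee holds simultaneously for every cohort size, every feasible set, and every smooth policy that induces a strongly monotone game. Up to logarithms, as many trials are necessary for cohorts of size one. The main tool is a reduction from $N$ players to one whose constants do not depend on $N$. Oracle regret is also covered. Without monotonicity, $\Omega(N)$ trials can be necessary even when the equilibrium is unique. Every convex feasible set and Lipschitz predictor admit a decision layer to which the theorem applies.

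## 1 INTRODUCTION

Decision-focused learning (DFL) judges a predictor by the allocation that an optimizer builds from it (Wilder et al., 2019; Elmachtoub & Grigas, 2022). If the people being scored can act, the optimizer's constraints turn their choices into a game. The relevant loss is the loss at that game's equilibrium, which historical data do not record.

Consider a lender with a fixed number of loans. Under a new rule, some applicants repay debt and others disguise it. Each response changes what the other applicants gain from responding. Before adopting the rule, the lender wants to know where this process settles and whether the resulting loans are better. It knows neither the applicants' effort costs nor the effects of their effort.

Anonymous (2027) formalize this problem and give a deploy-or-abstain certificate. Their guarantee is conditional on a predeclared library of structural simulators that contains the truth. They leave the construction of that library to intervention data or a separate identification design. The central question therefore remains: *what data certify that adaptation will improve a cohort-level decision, and how much harder does competition make the task?*

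For smooth, strongly monotone games, we show that competition costs at most logarithmic factors. The number of one-person trials needed to evaluate all such policies to accuracy $\varepsilon$ is

$$n=\widetilde\Theta\big(\varepsilon^{-(2d+2)}\big),$$

whether the guarantee covers only $N=1$ or every $N$ at once.

Knowing how one person responds does not by itself give this result. Replacing estimated agents by true agents one at a time multiplies the error by $\sqrt N$. Coupling entire response curves is unavailable, because a trial reveals only one point of each curve. Moreover, the incentive that an agent faces after the others readjust need not be a gradient, in which case no one-person contract reproduces it.

**Contributions.**

- **A dimension-free reduction.** Two one-person discrepancies control the equilibrium loss of every smooth, strongly monotone game, uniformly in the number of players (Theorem 4.2).
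- **A minimax certificate without a simulator.** One nonadaptive experiment produces an environment library that covers the truth and is accurate for all such policies. Its sample size is optimal up to logarithms, even against adaptive experiments (Theorems 4.3 and 4.4).
- **The role of monotonicity.** A suitable decision layer enforces it for any convex feasible set. Uniqueness of equilibrium cannot replace it (Propositions 4.5 and 4.6).

Section 2 reviews earlier work. Sections 3–5 give the model, results, and deployment rule, and Section 6 states the limits. All proofs are in the appendix.

## 2 Related Work

**Decision-aware learning and competing agents.** The closest work is Anonymous (2027), from which we take cohort-level decisions, action-dependent true costs, strongly monotone equilibria, and the deploy-or-abstain goal. Handina et al. (2026) study DFL when a prediction of an exogenous state enters a game. Wager & Xu (2021) and Munro et al. (2021) estimate equilibrium effects through mean-field limits. Sahoo & Wager (2022) consistently estimate a policy gradient for strategic agents under one capacity constraint. In those three analyses, agents interact through finitely many aggregates. We allow arbitrary feasible sets, for which no such aggregates need exist, and obtain global finite-sample guarantees for the exact finite game.

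**Strategic effort and causal identification.** Incentivizing improvement requires causal knowledge (Miller et al., 2020). Shavit et al. (2020) and Harris et al. (2022) obtain it by varying linear rules in linear outcome models. Vo et al. (2026) evaluate policies for noninteracting agents with parametric cost heterogeneity. Econometric work on nonlinear budgets and general heterogeneity treats individual choice (Blomquist & Newey, 2002; Hausman & Newey, 2016). Theorem 4.1 uses the kind of unobservable rotation studied by Kasy (2022).

**Borrowed tools.** Lemma A.1(a) is a standard error bound for monotone problems (Facchinei & Pang, 2003). We also use Lindeberg's replacement method, smoothing with negative Sobolev norms (Peyre, 2018; Ambrosio et al., 2019), linearity in Jacobian minors (Ball, 1977), and dyadic chaining (Dudley, 1969). Our lower bound adapts the bump constructions of Lipschitz bandits (Slivkins, 2014). Our decision layer composes quadratic regularization (Wilder et al., 2019) with perturbation (Berthet et al., 2020). Using noise to restore pure equilibria goes back to Lazear & Rosen (1981).

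## 3 Problem Setup: Equilibrium Decision Quality

**Running example: many borrowers, limited loans.** Borrower $i$ chooses visible features $x_i\in\mathbb R^d$ and thereby acquires true costs $y_i\in[0,1]^m$, one for each loan product. The lender sees all features and chooses a jointly feasible allocation.

Fix $d,m\ge1$, $R\ge1$, and $\Lambda\ge2$. Constants $C,c>0$ depend only on these four numbers, and $|\cdot|$ is the Euclidean norm.

**Populations.** A *type* has a closed, 1-strongly convex effort cost $g$ with nonempty domain in $[-R,R]^d$, and a true-cost map $\mathsf c:\operatorname{dom}g\to[0,1]^m$. Pure gaming corresponds to constant $\mathsf c$. The response to a marginal reward $q$ is

$$X(q)=\arg\max_x\{q^\top x-g(x)\},\qquad Y(q)=\mathsf c(X(q)).$$

We require $Y$ to be $\Lambda$-Lipschitz, which holds if $\mathsf c$ is. Convex duality gives $X=\nabla g^*$ and

$$\langle X(q)-X(q'),q-q'\rangle\ge|X(q)-X(q')|^2.\tag{1}$$

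A *population* $\nu$ is any law of types under which $(X,Y)$ is measurable. It needs no density or finite-dimensional parameterization. Effort costs and causal effects may be arbitrarily dependent.

**Policies.** A policy consists of a cohort size $N$, a map $z:\mathbb R^{Nd}\to\mathcal S$ into a compact set $\mathcal S\subset[0,1]^{Nm}$, and known valuations $w_i\in\mathbb R^m$ with $|w_i|\le1$. The map includes both predictor and optimizer. For a randomized rule, it is the expected allocation. Types are drawn independently from $\nu$ and play the complete-information game with payoffs $w_i^\top z_i(x)-g_i(x_i)$.

Let $P_i(x)=\nabla_{x_i}w_i^\top z_i(x)$ and $P=(P_1,\dots,P_N)$. Call the policy *stable* if $z$ is $C^1$, both $z$ and $P$ are $\Lambda$-Lipschitz, and

$$\langle P(x)-P(x'),x-x'\rangle\le(1-1/\Lambda)|x-x'|^2.\tag{2}$$

Condition (2) makes the game $1/\Lambda$-strongly monotone for every type profile. Its equilibrium $x^*$ is then unique. Write $y^*$ for the resulting true costs.

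**Losses.** A loss is *admissible* if

$$|\ell(x,y)-\ell(x',y')|\le N^{-1/2}|x-x'|+N^{-1}\sum_i|y_i-y_i'|.\tag{3}$$

It is *affine* if it is also affine in $y$. Its deployment value is $V_\nu(z,\ell)=\mathbb E\,\ell(x^*,y^*)$. The main examples are per-person raw cost and oracle regret,

$$N^{-1}y^\top z(x),\qquad N^{-1}\big\{y^\top z(x)-\min_{v\in\mathcal S}y^\top v\big\}.$$

Both are admissible after division by $\Lambda\sqrt m$, a factor we absorb into constants. Raw cost is affine. Set

$$D=\begin{cases}2d+2&\text{for affine losses},\\ 2d+\max\{2,m\}&\text{for all admissible losses}.\end{cases}$$

When each agent is simply selected or rejected, $m=1$ and the exponents agree.

## 4 Simulator-Free Equilibrium Certificates

Randomized linear rules cannot identify deployment gain (Theorem 4.1). We therefore isolate one-person information that does suffice (Theorem 4.2) and determine its statistical cost (Theorems 4.3 and 4.4). We then examine the stability assumption (Propositions 4.5 and 4.6).

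### 4.1 Linear experiments are insufficient

**Theorem 4.1 (Nonidentification from linear incentives).** *Let $d=m=N=1$. There are two populations with the same law of $(X(q),Y(q))$ for every $q$, and stable policies $z,z_0$, such that $z$ has strictly lower raw cost than $z_0$ in one population and strictly higher raw cost in the other.*

### 4.2 From a cohort to one person

Let $K=[-R-1,R+1]^d$. Let $\mathcal F$ be the set of fields $p:\mathbb R^d\to\mathbb R^d$ that are bounded by $\Lambda$, are $\Lambda^2(\Lambda+2)$-Lipschitz, and satisfy (2). These fields need not be gradients. For each type, $t=X(p(t))$ has a unique solution. Let $\rho^p_\nu$ be the law of $(t,Y(p(t)))$, and define

$$\Delta_x=\sup_{p,\phi}\Big|\int\phi(t)\,d(\rho^p_\nu-\rho^p_{\nu'})\Big|,\qquad \Delta_y=\sup_{p,\psi}\Big|\int\psi(t,y)\,d(\rho^p_\nu-\rho^p_{\nu'})\Big|.$$

Here $p\in\mathcal F$, and $\phi$ ranges over Lipschitz functions with $\int_K|\nabla\phi|^2\le1$. The function $\psi$ is continuous, 1-Lipschitz in $y$, and zero at $y=0$.

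**Theorem 4.2 (Dimension-free reduction).** *Let $\nu,\nu'$ be populations whose effort costs have domains in $K$. For every $N$, every stable policy, and every admissible loss,*

$$|V_\nu(z,\ell)-V_{\nu'}(z,\ell)|\le C\sqrt{\Delta_x}+\Delta_y.$$

*For affine losses, $\psi$ may be restricted to be linear in $y$.*

The proof replaces a small fraction $\beta$ of the cohort by immobile agents with uniformly random features. This changes the loss by $O(\sqrt\beta)$. It also bounds the total sensitivity of the loss to all $N$ seats by $O(1/\sqrt\beta)$, in place of $O(\sqrt N)$.

The square root is necessary. Take $d=1$ and agents fixed at 0 or 1, with $Y=0$. Moving the probability of 1 from $1/2$ to $1/2+\delta$ gives $\Delta_x\le\delta$ and $\Delta_y=0$. Let $\ell$ be $N^{-1/2}$ times the distance to the binary vectors with at most $N/2$ ones. As $N\to\infty$, its two values tend to $0$ and $\sqrt\delta$.

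### 4.3 One experiment evaluates every stable policy

Let $\Phi(A)$ list all minors of a $d\times d$ matrix, including the empty minor 1. Fix a finite set $\mathcal H$ of symmetric matrices $0\preceq H\preceq I$ whose vectors $\Phi(H)$ have the same span as those of all symmetric matrices. Lemma B.1 shows that one exists. For $d=1$, take $\mathcal H=\{0,1\}$.

A *trial* draws $H$ uniformly from $\mathcal H$ and, independently, $b$ uniformly from $[-B,B]^d$, where $B=\Lambda+1+R\sqrt d$. A fresh agent is offered the payment $b^\top x-\frac12x^\top Hx$ and best-responds. We record $(H,x,q,y)$, where $q=b-Hx$. Let $Q_\nu$ be the law of this record and $Q_n$ the empirical law of $n$ trials.

A *box* fixes $H$ and restricts each coordinate of $(x,q,y)$ to an interval. For $\alpha\in(0,1)$, define the library

$$\widehat{\mathfrak U}=\Big\{\nu':\big|\sqrt{Q_{\nu'}(E)}-\sqrt{Q_n(E)}\big|\le\gamma\ \text{ for every box }E\Big\},\tag{4}$$

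where

$$\gamma^2=\frac4n\Big\{(4d+2m)\log(2n+1)+\log\frac{8|\mathcal H|}{\alpha}\Big\}.$$

**Theorem 4.3 (Cohort-size-free certificate).** *For every population $\nu$ and every $n$, $\Pr(\nu\in\widehat{\mathfrak U})\ge1-\alpha$. If $0<\varepsilon\le1/2$ and*

$$n\ge C\varepsilon^{-D}\log^2(1/\varepsilon)\log\frac1{\varepsilon\alpha},\tag{5}$$

*then any two members $\nu',\nu''$ of $\widehat{\mathfrak U}$ satisfy*

$$\sup_{N\ge1}\ \sup_{z\ \mathrm{stable}}\ \sup_\ell\ |V_{\nu'}(z,\ell)-V_{\nu''}(z,\ell)|\le\varepsilon.$$

*The last supremum ranges over the loss class that defines $D$.*

The predictor, optimizer, cohort size, and loss can all be chosen after seeing the data.

### 4.4 One person is already as hard

**Theorem 4.4 (Matching lower bound).** *Suppose a procedure offers arbitrary, adaptively chosen contracts to $n$ fresh agents and observes their features and true costs. Agents break ties by a fixed rule depending on the contract and their effort cost. Suppose that, for every population, with probability at least $3/4$, the procedure estimates to within $\varepsilon\le c$ the values of all stable policies with $N=1$. Then*

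1. *$n\ge c\varepsilon^{-(2d+2)}$ if the guarantee covers raw cost;*
2. *$n\ge c\varepsilon^{-(2d+\max\{2,m\})}$ if it covers all admissible losses.*

Both exponents in Theorem 4.3 are therefore optimal. The first bound also applies to regret, which equals raw cost when $\mathcal S=[0,1]^m$.

### 4.5 Stability can be enforced and cannot be dropped

**Proposition 4.5 (A stable layer for every optimizer).** *Let $\mathcal S\subset[0,1]^{Nm}$ be nonempty, compact, and convex, and put $k=\max_{v\in\mathcal S}\|v\|_1$. Let $f$ apply an $L$-Lipschitz cost predictor to each agent, with $L>0$. Let $\xi$ have independent coordinates with density $\cos^2(r/4)/(2\pi)$ on $[-2\pi,2\pi]$. Then*

$$z(x)=\mathbb E\operatorname{Proj}_{\mathcal S}\{-f(x+\xi)/L\}$$

*is stable for all valuations, and for every $x$,*

$$f(x)^\top z(x)-\min_{v\in\mathcal S}f(x)^\top v\le14\sqrt d\,Lk.$$

*The order $Lk$ is unavoidable for stable policies in general. Exact top-$k$ selection on a unit-norm linear score is also stable, for every $N$ and $k$, if features carry independent Gaussian noise of common variance at least 4.*

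Convex hulls cover lotteries over matchings, assignments, and other combinatorial decisions. In our normalization, $L$ is the order of the score change that an agent might buy for one prize. The approximation loss per allocated unit has that same order.

**Proposition 4.6 (Uniqueness is not enough).** *Let $d=2$ and $m=1$. For every large even $N$, there is a smooth policy whose $z$ and $P$ have Lipschitz constants bounded by an absolute constant and whose equilibrium is unique for every type profile. Estimating its raw cost to a fixed absolute accuracy, with probability $3/4$ in every population, requires $\Omega(N)$ one-person trials.*

## 5 Certified Learning Without a Simulator

Fix a stable status quo $z_0$ and any class $\mathcal Z$ of stable policies. Let $G_\nu(z)$ be the reduction in raw cost, or in regret, relative to $z_0$.

**Algorithm 1** Experiment, optimize, certify

1. Run $n$ trials and form $\widehat{\mathfrak U}$. If it is empty, return $z_0$.
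2. Set $\mathrm{LCB}(z)=\inf_{\nu'\in\widehat{\mathfrak U}}G_{\nu'}(z)$.
3. Choose $\widehat z\in\mathcal Z$ maximizing $\mathrm{LCB}$ to within $\varepsilon$.
4. Return $\widehat z$ if $\mathrm{LCB}(\widehat z)>0$, and $z_0$ otherwise.

**Corollary 5.1 (Safety and global optimality).** *For every $n$, with probability at least $1-\alpha$, any departure from $z_0$ is a strict improvement at the true equilibrium. If (5) holds, then on the same event the returned policy has gain at least $\sup_{z\in\mathcal Z}G_\nu(z)-3\varepsilon$.*

The guarantee needs no held-out split or complexity bound on $\mathcal Z$. Safety uses only the explicit radius $\gamma$.

## 6 Discussion

Strong monotonicity limits how much a cohort can amplify errors about individual behavior. This makes equilibrium effects learnable from individuals, without first deploying the candidate policy.

Our assumptions and those of Anonymous (2027) are not nested. Their test permits hard rules and dependence within a cohort, given a correct simulator. We require independent types, known valuations and regularity bounds, quasilinear payments, and observed true costs in the trials. Noise-free hard rules are not covered.

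The results are statistical, and we do not claim that Algorithm 1 is computationally efficient. The dependence on $d$ is unavoidable for uniform evaluation. For oracle regret alone with $m\ge3$, we locate the optimal exponent only between $2d+2$ and $2d+m$.

## A Proofs of Structural Results

### A.1 Equilibrium estimates

In A.1 and A.2, effort costs may have domains in $K$.

**Lemma A.1.** *(a) Let $X$ be bounded and satisfy (1). Let $F$ be $L$-Lipschitz and satisfy (2). Then $x=X(F(x))$ has a unique solution $x^*$, and for every $x$,*

$$|x-x^*|\le\Lambda(L+2)\,|x-X(F(x))|.$$

*(b) If $A$ is symmetric, $0\preceq A\preceq I$, and $v^\top Mv\le(1-1/\Lambda)|v|^2$ for all $v$, then $\det(I-MA)>0$.*

*Proof.* (a) Brouwer's theorem gives a solution. Put $v=x-x^*$ and $e=x-X(F(x))$. By (1) and (2),

$$|v|^2-2|v||e|\le|v-e|^2\le\langle v-e,F(x)-F(x^*)\rangle\le(1-1/\Lambda)|v|^2+L|v||e|.$$

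This gives the bound, and hence uniqueness.

(b) Suppose $v=sMAv$ with $s\in[0,1]$, and put $a=Av$. Then

$$|a|^2\le a^\top v=s\,a^\top Ma\le(1-1/\Lambda)|a|^2.$$

Thus $a=0$ and $v=0$. So $\det(I-sMA)$ never vanishes on $[0,1]$, and it equals 1 at $s=0$. □

By (2), each payoff is strictly concave in the agent's own features. Nash equilibria are therefore exactly the solutions of $x_i=X_i(P_i(x))$ for all $i$. Lemma A.1(a), applied to the stacked response map, gives existence and uniqueness.

**Lemma A.2.** *For two type profiles, let $e_i=\sup_q(|X_i(q)-X_i'(q)|+|Y_i(q)-Y_i'(q)|)$. Their equilibrium losses differ by at most $CN^{-1/2}|e|$.*

*Proof.* Lemma A.1(a) gives $|x-x'|\le C|e|$. Since $y_i=Y_i(P_i(x))$, we have $|y-y'|\le\Lambda^2|x-x'|+|e|$. Apply (3) and Cauchy–Schwarz. □

**Lemma A.3.** *Fix all types except that of agent $i$. Let $x(t)$ be the equilibrium when agent $i$ is immobile at $t$, and put $p_i(t)=P_i(x(t))$. Then $p_i\in\mathcal F$. If agent $i$ instead has response $(X,Y)$, the equilibrium is $x(t)$ at the solution of $t=X(p_i(t))$, and $y_i=Y(p_i(t))$.*

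*Proof.* An immobile agent has $X_i\equiv t$, which satisfies (1). Lemma A.1(a) shows that $x(t)$ is $\Lambda(\Lambda+2)$-Lipschitz, giving the Lipschitz bound for $p_i$. Also $|P_i|\le\Lambda$, because $z$ is $\Lambda$-Lipschitz.

Write $\delta$ for differences between two values of $t$. For $j\ne i$, (1) gives $\langle\delta P_j,\delta x_j\rangle\ge|\delta x_j|^2$. Subtracting these inequalities from (2) yields

$$\langle\delta p_i,\delta t\rangle\le(1-1/\Lambda)|\delta x|^2-\sum_{j\ne i}|\delta x_j|^2\le(1-1/\Lambda)|\delta t|^2.$$

Finally, the other agents already best-respond at $x(t)$, and $t=X(p_i(t))$ is agent $i$'s equilibrium condition. □

### A.2 The dimension-free reduction

*Proof of Theorem 4.2.* Fix $z,\ell$, and $\beta\in(0,1]$. A *probe* is an agent immobile at a uniform point of $K$, with $Y\equiv0$. Let $\nu_\circ$ be its law, and set

$$\nu_\lambda=\beta\nu_\circ+(1-\beta)\{(1-\lambda)\nu+\lambda\nu'\},\qquad0\le\lambda\le1.$$

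*Step 1: inserting probes.* Replace each agent independently by a probe with probability $\beta$. In Lemma A.2, this gives $\mathbb E|e|^2\le C\beta N$. Therefore

$$|V_{\nu_0}-V_\nu|+|V_{\nu_1}-V_{\nu'}|\le C\sqrt\beta.\tag{6}$$

*Step 2: interpolation.* Draw all types from $\nu_\lambda$. Let $G_i(t,y)$ be the equilibrium loss when agent $i$ is replaced by an agent immobile at $t$ with true cost $y$. Both $G_i$ and $p_i$ depend only on the other types. Differentiating the product measure, which is polynomial in $\lambda$, and using Lemma A.3 gives

$$\frac{d}{d\lambda}V_{\nu_\lambda}=(1-\beta)\sum_i\mathbb E\int G_i\,d(\rho^{p_i}_{\nu'}-\rho^{p_i}_\nu).$$

Put $\phi_i(t)=G_i(t,0)$ and $\psi_i=G_i-\phi_i$. Lemma A.2 shows that both are Lipschitz. True costs do not enter payoffs, so (3) makes $N\psi_i$ 1-Lipschitz in $y$. It is linear in $y$ when $\ell$ is affine. Hence

$$\Big|\frac{d}{d\lambda}V_{\nu_\lambda}\Big|\le\Delta_y+\Delta_x\sum_i\mathbb E\|\nabla\phi_i\|_{L^2(K)}.\tag{7}$$

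*Step 3: summing the sensitivities.* Let $I$ be the set of agents drawn from the probe component, and let $(t_i)_{i\in I}$ be their positions. Condition on $I$ and on the types outside $I$. By Lemma A.2, the loss is jointly $CN^{-1/2}$-Lipschitz in these positions. Its restriction to the $i$th position is $\phi_i$. The positions have a density, so Rademacher's theorem gives

$$\sum_{i\in I}|\nabla\phi_i(t_i)|^2\le C/N\quad\text{almost surely}.$$

Now take the unconditional expectation. The function $\phi_i$ is independent of agent $i$'s component and position. Thus

$$\frac{\beta}{\operatorname{vol}K}\sum_i\mathbb E\|\nabla\phi_i\|^2_{L^2(K)}\le\frac CN.$$

By Cauchy–Schwarz, the sum in (7) is at most $C/\sqrt\beta$. Integrating (7) and adding (6) gives

$$|V_\nu-V_{\nu'}|\le C\sqrt\beta+C\Delta_x/\sqrt\beta+\Delta_y.$$

If $0<\Delta_x\le1$, take $\beta=\Delta_x$. If $\Delta_x=0$, let $\beta\to0$. If $\Delta_x>1$, use the bound $|V_\nu-V_{\nu'}|\le C$ from (3). □

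### A.3 Nonidentification from linear incentives

*Proof of Theorem 4.1.* Let $\varphi$ be uniform on the circle, and let $\bar q$ be $q$ clipped to $[-1,1]$. Define two populations by

$$X(q)=\tfrac12\{\bar q+\sin(\bar q+\varphi)\},\qquad Y_\pm(q)=\tfrac12\{1\pm\cos(\bar q+\varphi)\}.$$

The map $X$ is nondecreasing, 1-Lipschitz, and bounded by 1. The convex conjugate of its antiderivative is therefore a valid effort cost. Since $X$ is strictly increasing in $\bar q$, each $Y_\pm$ is a function of $X$. Reflecting the circle shows that the two laws of $(X(q),Y_\pm(q))$ agree for every $q$.

Take the stable policy $z(t)=\frac12-\frac14\cos t$, and put $p=z'$. With $\vartheta=\varphi+p(t)$, the equilibrium condition is $2t-p(t)=\sin\vartheta$. So $t\in[-1,1]$ is a function of $\sin\vartheta$, and

$$\frac{d\varphi}{d\vartheta}=1-\frac{p'(t)\cos\vartheta}{2-p'(t)}>0.$$

The integral of $z(t)\cos\vartheta$ in $d\vartheta$ vanishes. Since $p'>0$ on $[-1,1]$,

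$$\mathbb E[z(t)\cos\vartheta]=-\frac1{2\pi}\int_0^{2\pi}\frac{z(t)p'(t)}{2-p'(t)}\cos^2\vartheta\,d\vartheta<0.$$

Let $z_0$ be the constant $\mathbb Ez(t)$. Its raw cost is $z_0/2$ in both populations. The raw cost of $z$ is $z_0/2\pm\frac12\mathbb E[z(t)\cos\vartheta]$. □

### A.4 Stable and unstable layers

*Proof of Proposition 4.5.* Let $\zeta:\mathbb R^{Nd}\to\mathcal S$ be $L_0$-Lipschitz, and put $z(x)=\mathbb E\zeta(x+\xi)$. Suppose the coordinates of $\xi$ are independent with density $\varrho$, either the stated one or a Gaussian. Then $z$ is $C^1$ and $L_0$-Lipschitz.

Let $\eta=-(\varrho'/\varrho)(\xi)$ coordinatewise. Its coordinates are independent and centered, with a common variance $\iota$. Writing $U_i=w_i^\top\zeta_i$ and differentiating the density gives $P_i(x)=\mathbb E[U_i(x+\xi)\eta_i]$. The vector $U$ is $L_0$-Lipschitz. For every $v$, Cauchy–Schwarz gives

$$\langle v,P(x)-P(x')\rangle\le L_0|x-x'|\Big(\mathbb E\sum_i(v_i^\top\eta_i)^2\Big)^{1/2}=L_0\sqrt\iota\,|x-x'||v|.\tag{8}$$

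For $\zeta=\operatorname{Proj}_{\mathcal S}(-f/L)$, we may take $L_0=1$. The stated density has $\eta=\frac12\tan(\xi/4)$ and $\iota=1/4$. Thus $P$ is $1/2$-Lipschitz, and the policy is stable.

The point $\zeta(x+\xi)$ minimizes $f(x+\xi)^\top v+L|v|^2/2$ over $\mathcal S$. Since $|v|^2\le k$, its excess cost under $f(x+\xi)$ is at most $Lk/2$. Replacing $f(x+\xi)$ by $f(x)$ adds at most $2k\cdot2\pi\sqrt d\,L$. Taking expectations proves the upper bound.

For the lower bound, take $d=m=1$, $\mathcal S=[0,1]^N$, and $f(x)=-Lx$. Let $x^\pm=\pm\mathbf 1/(4\Lambda)$. Stability gives $\sum_i\{z_i(x^+)-z_i(x^-)\}\le N/2$. The excess costs at these two points therefore sum to at least $LN/(8\Lambda)$.

For top-$k$, split the noise into two independent parts of variance $\sigma^2\ge2$. After the first, the expected allocation is the gradient of a convex function of the scores. Its Jacobian is symmetric, with nonpositive off-diagonal entries and zero row sums. Each diagonal entry is an average of Gaussian densities, so it is at most $1/(\sigma\sqrt{2\pi})$. Gershgorin's theorem allows $L_0=1/\sigma$. Apply (8) to the second part, with $\iota=1/\sigma^2$. □

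*Proof of Proposition 4.6.* Let $N=2M$, $w_i=1$, and $x_i=(a_i,b_i)$. Set $z_i=0$ for $i>M$. For $i\le M$, set

$$z_i=\tfrac12+\tfrac14\sin(b_i)\tanh(v_i),\qquad v_1=M^{-1/2}\sum_{j>M}a_j,\qquad v_i=8b_{\lfloor i/2\rfloor}\quad(i\ge2).$$

The linear map $x\mapsto v$ has norm at most $8\sqrt2$, so $z$ and $P$ are uniformly Lipschitz. Payoffs are strictly concave in own features, and their dependence is acyclic. The equilibrium is therefore unique for every type profile.

In two populations, let $a$ be immobile in $\{-1,1\}$ with means $\pm M^{-1/2}$. Let the effort cost be $b^2/2$ on $[-1,1]$ and the true cost be $(1+b)/2$. Agents $i\le M$ form a binary tree and satisfy $b_i/\cos b_i=\frac14\tanh v_i$.

The resulting parent-to-child map is odd, increasing, and bounded, with derivative 2 at zero. It has exactly one positive fixed point $b^*$, since $b/\cos b$ is convex and $\tanh8b$ is strictly concave on $[0,1]$. As depth grows, $b_i$ therefore tends to $b^*\operatorname{sign}(v_1)$, uniformly for $v_1$ bounded away from zero. Likewise, $z_i$ tends to a constant $z^*\ge1/2$ that does not depend on the sign.

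Only a vanishing fraction of agents have bounded depth, and $v_1$ converges in law to $\mathcal N(\pm1,1)$. The two raw costs therefore tend to

$$\tfrac14z^*\{1+b^*\,\mathbb E\operatorname{sign}\mathcal N(\pm1,1)\},$$

which are distinct. The two type laws have Kullback–Leibler divergence $O(1/M)$. By Pinsker's inequality, distinguishing them requires $\Omega(M)$ agents, even if entire types are observed. □

## B Proofs of Statistical Certificates

### B.1 What the trials measure

Since $X$ is a Lipschitz gradient satisfying (1), $A(q)=DX(q)$ exists almost everywhere and is symmetric with $0\preceq A(q)\preceq I$.

**Lemma B.1.** *A finite set $\mathcal H$ as in Section 4.3 exists. There is a vector-valued function $\omega$ on $\mathcal H$, independent of $\nu$, such that*

$$\mathbb E_\nu\int F(X(q),q,Y(q))\,\Phi(A(q))\,dq=\int F(x,q,y)\,\omega(H)\,dQ_\nu$$

*for every bounded Borel $F$ that vanishes when $|q|_\infty>\Lambda+1$.*

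*Proof.* Let $\mathcal V$ be the span of $\Phi(A)$ over symmetric $A$. A linear functional annihilating $\Phi(H)$ for all $0\prec H\prec I$ defines a polynomial that vanishes on an open set of symmetric matrices. It therefore annihilates $\mathcal V$. Hence finitely many such $\Phi(H)$ span $\mathcal V$.

The trial response solves $x=X(b-Hx)$. By Lemma A.1, $q\mapsto b=q+HX(q)$ is a Lipschitz bijection with positive Jacobian determinant. It maps $\{|q|_\infty\le\Lambda+1\}$ into $[-B,B]^d$. Changing variables gives, for each $H_0\in\mathcal H$,

$$\int_{\{H=H_0\}}F\,dQ_\nu=\frac{1}{|\mathcal H|(2B)^d}\,\mathbb E_\nu\int F(X(q),q,Y(q))\det(I+H_0A(q))\,dq.\tag{9}$$

For symmetric $A$, Cauchy–Binet gives $\det(I+HA)=\langle\Phi(H),\Phi(A)\rangle$. The map $v\mapsto(\langle\Phi(H),v\rangle)_{H\in\mathcal H}$ is injective on $\mathcal V$. Apply a linear left inverse to the identities (9). □

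### B.2 Coverage and accuracy

*Proof of Theorem 4.3.*

*Step 1: coverage.* We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets has at most $S$ traces on any $2n$ points. Then, with probability at least $1-\alpha$, every set $E$ in the class satisfies

$$|Q(E)-Q_n(E)|\le2\sqrt{\max\{Q(E),Q_n(E)\}\,\frac{\log(8S/\alpha)}n}.$$

Boxes have $S\le|\mathcal H|(2n+1)^{4d+2m}$. Dividing by $\sqrt{Q(E)}+\sqrt{Q_n(E)}$, when it is nonzero, proves coverage.

For the rest of the proof, let $\nu,\nu'$ be any two members of the library. Put $\bar Q=Q_\nu+Q_{\nu'}$. By (4), every box satisfies

$$|Q_\nu(E)-Q_{\nu'}(E)|\le3\gamma\sqrt{\bar Q(E)}.\tag{10}$$

*Step 2: smoothing the populations.* For $s\in(0,1]$, obtain $\nu^s$ from $\nu$ by replacing each response with

$$\big(s\xi_1+X(\cdot+s\xi_2),\ Y(\cdot+s\xi_2)\big),$$

where $\xi=(\xi_1,\xi_2)$ is independent and uniform on $[-1,1]^{2d}$. This is the response of the effort cost $g(x-s\xi_1)-s\xi_2^\top x$, whose domain lies in $K$. Lemma A.2 gives

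$$|V_{\nu^s}-V_\nu|\le Cs,\tag{11}$$

and likewise for $\nu'$.

Fix $p\in\mathcal F$. For each original type, define

$$\Theta(t,q)=(t-X(q),\ q-p(t)),\qquad J=D\Theta=\begin{pmatrix}I&-A(q)\\-Dp(t)&I\end{pmatrix}.$$

The equation $\Theta(t,q)=(a,b)$ is equivalent to $t=a+X(p(t)+b)$ and $q=p(t)+b$. By Lemma A.1(a), $\Theta$ is a bijection with a $C$-Lipschitz inverse. By part (b), $\det J=\det(I-Dp\,A)>0$ almost everywhere. The smoothed agent's response to $p$ is $(t,Y(q))$, where $(t,q)=\Theta^{-1}(s\xi)$.

Define

$$W_s(t)=\{(x,q):|t-x|_\infty\le s,\ |q-p(t)|_\infty\le s\},\qquad\mu_s(t)=\bar Q\{(x,q)\in W_s(t)\}.$$

On $W_s(t)$ we have $|q|_\infty\le\Lambda+1$, and $\mu_s$ vanishes outside $K$. Also, $(X(q),q)\in W_s(t)$ exactly when $|\Theta(t,q)|_\infty\le s$. The set of such $(t,q)$ has volume at most $Cs^{2d}$. Equation (9) and Cauchy–Schwarz now give

$$\int\mu_s(t)\,dt\le Cs^{2d},\qquad\int\sqrt{\mu_s(t)}\,dt\le Cs^d.\tag{12}$$

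*Step 3: two identities.* For bounded Borel $F$, changing variables gives

$$\int F\,d\rho^p_{\nu^s}=(2s)^{-2d}\,\mathbb E_\nu\iint F(t,Y(q))\,\mathbf 1_{\{|\Theta|_\infty\le s\}}\det J\,dq\,dt.$$

For Lipschitz $\phi$, let $\Gamma$ be $\phi$ composed with the first block of $\Theta^{-1}$. The function $s\mapsto\mathbb E\Gamma(s\xi)$ is Lipschitz, with derivative $\mathbb E[\nabla\Gamma(s\xi)^\top\xi]$ for almost every $s$. Since $\Theta$ is bi-Lipschitz, the chain rule holds almost everywhere. The same change of variables gives

$$\frac d{ds}\int\phi\,d\rho^p_{\nu^s}=(2s)^{-2d}\,\mathbb E_\nu\iint(\nabla\phi(t)^\top,0)\operatorname{adj}(J)\,\frac{\Theta}{s}\,\mathbf 1_{\{|\Theta|_\infty\le s\}}\,dq\,dt.$$

Expanding in the block $A$ writes every minor of $J$ as a linear function of $\Phi(A)$. Its coefficients are polynomials in the bounded matrix $Dp(t)$. This applies to $\det J$ and to every entry of $\operatorname{adj}J$. Applying Lemma B.1 for almost every $t$ yields

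$$\int F\,d\rho^p_{\nu^s}=(2s)^{-2d}\iint k_0(t,H)\,F(t,y)\,\mathbf 1_{W_s(t)}\,dQ_\nu\,dt,\tag{13}$$

$$\frac d{ds}\int\phi\,d\rho^p_{\nu^s}=(2s)^{-2d}\iint\nabla\phi(t)^\top k_1(t,H)\,\frac{(t-x,\ q-p(t))}s\,\mathbf 1_{W_s(t)}\,dQ_\nu\,dt.\tag{14}$$

The scalar $k_0$ and the $d\times2d$ matrix $k_1$ are bounded by $C$ and do not depend on the population.

*Step 4: the feature discrepancy.* Fix $t,H$, and let $E=\{H\}\times W_s(t)\times[0,1]^m$. Suppose $f$ is affine in a single coordinate and $|f|\le1$ on $E$. Write $f=-1+\int_{-1}^1\mathbf 1_{\{f>r\}}\,dr$ and apply (10) to each resulting box. This gives

$$\Big|\int_Ef\,d(Q_\nu-Q_{\nu'})\Big|\le9\gamma\sqrt{\mu_s(t)}.\tag{15}$$

Let $\|\nabla\phi\|_{L^2(K)}\le1$. By (12), (15), and Cauchy–Schwarz, the derivatives (14) for the two populations differ by at most

$$C\gamma s^{-2d}\int_K|\nabla\phi|\sqrt{\mu_s}\le C\gamma s^{-d}.$$

Subtract from $\phi$ its mean over $K$, which changes no difference of expectations. Poincaré's inequality on the cube gives $\|\phi\|_{L^2(K)}\le C$. At $s=1$, (12), (13), and (15) then bound the difference of expectations by $C\gamma$. Integrating down to any $h\in(0,1)$ gives

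$$\Delta_x(\nu^h,\nu'^h)\le C\gamma\Big(1+\int_h^1s^{-d}\,ds\Big)\le C\gamma h^{1-d}\log(e/h).\tag{16}$$

*Step 5: the true-cost discrepancy.* Take $s=h$, keep $E$ as above, and let $\psi$ be as in the definition of $\Delta_y$. We claim that

$$\Big|\int_E\psi(t,y)\,d(Q_\nu-Q_{\nu'})\Big|\le C\gamma h^{1+d-D/2}\log(e/h)\sqrt{\mu_h(t)}+Ch\mu_h(t).\tag{17}$$

For linear $\psi$ and $D=2d+2$, this follows from (15).

In general, partition $[0,1]^m$ into dyadic cubes of side $2^{-j}$. Let $\psi_j$ equal $\psi(t,\cdot)$ at the lower corner of each cube. Then $\psi_0=0$. The increment $\psi_j-\psi_{j-1}$ is constant on each of the $2^{jm}$ cubes and bounded by $C2^{-j}$. By (10) and Cauchy–Schwarz, it contributes at most $C\gamma2^{j(m/2-1)}\sqrt{\mu_h(t)}$. Sum up to $j=\lceil\log_2(1/h)\rceil$. The remainder contributes at most $Ch\mu_h(t)$. Since $1+d-D/2=1-\max\{2,m\}/2$, this proves (17).

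Substituting (17) into (13) and using (12) gives

$$\Delta_y(\nu^h,\nu'^h)\le C\gamma h^{1-D/2}\log(e/h)+Ch.\tag{18}$$

*Step 6: conclusion.* Put $h=c\varepsilon$. For a large enough constant, (5) ensures $\gamma\le h^{D/2}/\log(e/h)$. Since $D\ge2d+2$, (16) and (18) give $\Delta_x\le Ch^2$ and $\Delta_y\le Ch$. Theorem 4.2 and (11) yield $|V_\nu-V_{\nu'}|\le Ch$. This is at most $\varepsilon$ for small $c$, uniformly in $N$, $z$, and $\ell$. □

*Proof of Corollary 5.1.* On the coverage event, $\mathrm{LCB}(z)\le G_\nu(z)$ for every $z$, which proves safety. Under (5), also $\mathrm{LCB}(z)\ge G_\nu(z)-2\varepsilon$. The returned policy has gain at least $\max\{0,\mathrm{LCB}(\widehat z)\}\ge\sup_{\mathcal Z}G_\nu-3\varepsilon$. □

### B.3 The minimax lower bound

*Proof of Theorem 4.4.* We use two standard facts (Tsybakov, 2009, Chapter 2).

- For $M\ge8$, there is a code in $\{0,1\}^M$ with at least $2^{M/8}$ words and pairwise Hamming distances at least $M/8$.
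- By Fano's inequality, identifying a uniform codeword with probability $3/4$ requires mutual information at least $cM$, for large $M$.

Suppose each pair of codeword populations differs by more than $2\varepsilon$ in some value covered by the guarantee. Then accurate estimates identify the codeword.

Let $\delta=1000\varepsilon$. Choose a small constant $c_0$ and a large constant $C_0\ge3$. In $[0,c_0]^d$, place base points $s_k$ on a grid of spacing $C_0\delta$ and rewards $q_j$ on a grid of spacing $2\delta$. Each agent has a uniform index $k$ and effort cost $|x-s_k|^2/2$ on $[-1,1]^d$. For a codeword $\sigma=(\sigma_{kj})$, set

$$a_k(x)=\sum_j\sigma_{kj}\,(\delta-|x-s_k-q_j|)_+.$$

At most one summand is nonzero, so $a_k$ is 1-Lipschitz with values in $[0,\delta]$. We reveal $k$ to the procedure. Given $k$ and the contract, the chosen $x$ does not depend on $\sigma$.

*Raw cost.* Let the first true-cost coordinate be $F^{-1}_{a_k(x)}(U)$, where $U$ is an independent uniform part of the type and $F_a(y)=y+a(y^2-y)$ on $[0,1]$. Set the other coordinates to zero. For $\delta\le1/2$, this quantile is 1-Lipschitz in $a$, so the types are valid.

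The law $F_a$ has density $1+a(2y-1)$ and mean $1/2+a/6$. Any two such laws have chi-square divergence, and hence Kullback–Leibler divergence, at most $\delta^2$. By the chain rule, an adaptive transcript carries at most $n\delta^2$ information about $\sigma$. Here $M\ge c\delta^{-2d}$.

Take distinct codewords $\sigma,\sigma'$. For some $j$, they differ on at least one eighth of the indices $k$. After possibly exchanging them, the set $I=\{k:\sigma_{kj}=1,\ \sigma'_{kj}=0\}$ contains at least one sixteenth of the indices.

Let $\chi$ be a fixed smooth function equal to 1 on $[-1,1]^d$ and supported in $[-2,2]^d$. Put $t_k=s_k+q_j+\delta e_1$ and

$$u(x)=\tfrac12+\chi(x)\,q_j^\top x+\sum_{k\notin I}\delta\,e_1^\top(x-t_k)\,\chi\Big(\frac{8(x-t_k)}{C_0\delta}\Big).$$

The terms in the sum have disjoint supports and Hessians of norm $O(1/C_0)$. Their values and gradients tend to zero with $\delta$. The middle term has $C^2$ norm $O(c_0)$. For suitable constants and small $\delta$, we therefore have $1/4\le u\le1$, $|\nabla u|\le1$, and $\|\nabla^2u\|\le1/2$. The policy $z=ue_1$ with $w=e_1$ is stable.

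The equilibrium condition $x=s_k+\nabla u(x)$ shows that agents in $I$ choose $s_k+q_j$. All others choose $t_k$, where $a_k=0$ under both codewords. The raw costs thus differ by at least

$$\frac1{16}\cdot\frac14\cdot\frac\delta6>2\varepsilon.$$

Fano's inequality gives $n\delta^2\ge c\delta^{-2d}$, proving the first bound.

*All admissible losses.* Now let $k$ index pairs $(s_k,y_k)$ on a grid of spacing $C_0\delta$ in $[0,c_0]^{d+m}$. Use the true cost $y_k+a_k(x)e_1$. Then $M\ge c\delta^{-(2d+m)}$. Given $k$ and the contract, a trial depends on at most one specified bit of $\sigma$. The transcript therefore carries at most $n\log2$ information.

For distinct codewords, choose $j$ as before and use $u(x)=\frac12+\chi(x)q_j^\top x$. Under $\sigma$, agent $k$ produces the point $(s_k+q_j,\ y_k+\delta\sigma_{kj}e_1)$. Let $\ell$ be the distance to this finite set of points, which is admissible for $N=1$. Its value is zero under $\sigma$ and at least $\delta/8>2\varepsilon$ under $\sigma'$. Hence $n\ge c\delta^{-(2d+m)}$. Combining this with the raw-cost bound proves the second claim. □
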